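# k-Step Iterative Methods with Linear Operators Frozen in Advance: Exact Step Counts for Local and Global Convergence under Small Damping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study k-step methods whose steps have the form x ↦ x − hBᵢF(x), where the linear operators B₁, …, B_k are fixed before the equation F(x) = 0 is known. Only the damping factor h > 0, which is taken sufficiently small, may depend on the problem. In ℝᵈ, d ≥ 2, we characterize the operators that give local convergence at every regular solution of every equation. They exist if and only if k ≥ d² + 1. We also characterize those that give convergence from every starting point whenever F′ is bounded and Lipschitz and has a uniformly bounded inverse. These exist if and only if k ≥ d² + d. With a prescribed decreasing damping, a single sequence of matrices solves every equation of the latter class from every starting point. The analysis includes a semi-local theorem in Hilbert space with explicit error bounds.

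**Keywords:** k-step method; frozen linear operator; semi-local convergence; derivative-free method; optimal number of steps

## 1. Introduction

Let 𝒳, 𝒴 be real Hilbert spaces and let D ⊂ 𝒳 be open. We write 𝓛(𝒳, 𝒴) for the bounded linear operators, Ū(x, r) for the closed ball with center x and radius r, and ρ for the spectral radius. Consider the equation

$$F(x)=0, \tag{1}$$

where F : D → 𝒴 is Fréchet differentiable. A solution x\* is called *regular* if F′(x\*) is invertible.

Newton's method needs a new derivative at each step. A common way to lower this cost is to keep one operator Aₙ = A(xₙ) for k steps:

$$x_n^{(i)}=x_n^{(i-1)}-A_n^{-1}F(x_n^{(i-1)}),\quad i=1,\dots,k,\qquad x_n^{(0)}=x_n,\quad x_{n+1}=x_n^{(k)}. \tag{2}$$

The choice A = F′ was analyzed in [2], and nearly optimal methods with frozen Hessians are now known for convex minimization [3]. Argyros and George [1] allowed A to be flexible, which also covers the Stirling and Steffensen methods. Their hypotheses still require A to be close to F′.

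This raises the question of how much the operators must know about F. In method (2) they must know something. Indeed, ρ(I − A⁻¹J) < 1 forces tr(A⁻¹J) > 0, so no matrix A serves both F(x) = Jx and F(x) = −Jx. Related obstructions were found for price adjustment by Saari and Simon [4,5]. In adaptive control, the difficulty is overcome by switching among gain matrices according to the observed output [6].

We show that the operators need no information about F if they may differ from one step of the cycle to the next. Fix a *scheme*, that is, a list B₁, …, B_k ∈ 𝓛(𝒴, 𝒳). For h > 0 and n = 0, 1, 2, …, define

$$x_n^{(i)}=x_n^{(i-1)}-hB_iF(x_n^{(i-1)}),\quad i=1,\dots,k,\qquad x_n^{(0)}=x_n,\quad x_{n+1}=x_n^{(k)}. \tag{3}$$

The Bᵢ need not be invertible. Method (3) forms no derivative or divided difference, makes no comparison, and carries only the current point from step to step.

For 𝒳 = 𝒴 = ℝᵈ and small h, we describe all schemes that converge locally at every regular solution. We also describe all schemes that converge globally whenever F′ is bounded and Lipschitz with uniformly bounded inverse. The least possible numbers of steps are exactly

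$$d^2+1\quad\text{(local convergence)},\qquad d^2+d\quad\text{(global convergence)}.$$

Some of the underlying mechanisms are known.

- Steps of both signs are classical in Richardson's iteration for symmetric indefinite systems [7]. They were recently used for min-max problems by Shugart and Altschuler [8].
- The identity Jᵀ = Σ E_{ab}JE_{ab}, where the E_{ab} are the matrix units, is used in iterative learning control to apply an unknown transpose [9]. It leads to a scheme with 2d² steps (Remark 3).
- The closest work known to us is that of Feiling, Belabbas and Ebenbauer [10], a discrete counterpart of extremum seeking [11]. They minimize a scalar function by periodic exploration steps, which they design through a quadratic matrix equation like (5) below and eigenvalue interlacing.

In method (3), the step is linear in a vector residual. The new results are the classification of such methods and the two exact step counts.

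Section 2 states the conditions and Section 3 gives the semi-local analysis. The classification is proved in Section 4 and the step counts in Section 5. Section 6 concludes.

## 2. Convergence Conditions

To a scheme we attach the linear map

$$\Phi(J)=\sum_{1\le i\le j\le k}B_iJB_j,\qquad J\in\mathcal L(\mathcal X,\mathcal Y). \tag{4}$$

If several lists, each with sum zero, are placed one after another, then their maps Φ add.

The semi-local analysis uses Condition (A):

**(a1)** ‖F(x₀)‖ ≤ η, and for all x, y ∈ D the operator F′(x) is invertible, with

$$\|F'(x)\|\le\Lambda,\qquad \|F'(x)^{-1}\|\le\beta,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|.$$

**(a2)** B₁ + ⋯ + B_k = 0. There exist P ∈ 𝓛(𝒳, 𝒳) and p > 0 such that ⟨Pv, v⟩ ≥ p‖v‖² for all v ∈ 𝒳, and Φ(F′(x)) = PF′(x)\* for all x ∈ D.

**(a3)** Ū(x₀, r) ⊂ D, where r = 5‖P‖βη/p.

In finite dimension we always take 𝒳 = 𝒴 = ℝᵈ with d ≥ 2. Let 𝓗 be the class of maps F : ℝᵈ → ℝᵈ that satisfy the three displayed bounds of (a1) on all of ℝᵈ, with constants depending on F. By Hadamard's theorem [12], such a map is a bijection. Its zero x\* therefore satisfies ‖x − x\*‖ ≤ β‖F(x)‖ for all x.

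**Definition 1.** A scheme is *locally universal* if, for every C¹ map F and every regular solution x\*, there is h₀ > 0 such that for each h ∈ (0, h₀] method (3) converges to x\* from all points of some neighborhood of x\*.

A scheme is *globally universal* if, for every F ∈ 𝓗 and every x₀ ∈ ℝᵈ, there is h₀ > 0 such that method (3) converges to the zero of F for each h ∈ (0, h₀].

These properties will be characterized by Condition (B):

**(b1)** B₁ + ⋯ + B_k = 0.

**(b2)** There exist matrices P and Q, with P + Pᵀ and Q + Qᵀ positive definite, such that Φ(J) = PJᵀQ for every d × d matrix J.

**(b3)** The matrix Q in (b2) is symmetric.

We shall need a matrix form of these conditions. Let W be the d² × k matrix whose i-th column, denoted vec Bᵢ, lists the entries of Bᵢ. Let T be the k × k matrix with T_{ij} = 1 for i ≤ j and T_{ij} = 0 otherwise. Set

$$M=WTW^\top,\qquad\text{so that}\qquad \Phi(J)_{ae}=\sum_{b,c}M_{(a,b),(c,e)}J_{bc}. \tag{5}$$

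Thus Φ and M determine each other. The identity Φ(J) = PJᵀQ means that M = P ⊗ Q.

Let **1** be the vector of ones. Then (b1) reads W**1** = 0. Since T + Tᵀ = I + **11**ᵀ, it implies

$$M+M^\top=WW^\top. \tag{6}$$

Finally, let X and Y be invertible matrices. The change of variables x = Xξ, F(x) = YG(ξ) turns (3) into the same method for G, with the replacements

$$B_i\mapsto X^{-1}B_iY,\qquad P\mapsto X^{-1}PX^{-\top},\qquad Q\mapsto Y^\top QY. \tag{7}$$

It preserves the class 𝓗, both kinds of universality, and each part of Condition (B).

**Example 1 (the simplex scheme).** Let s₁, …, s_{d+1} ∈ ℝᵈ satisfy Σ sⱼ = 0 and Σ sⱼsⱼᵀ = I. One may take the rows of a (d+1) × d matrix whose columns are orthonormal and orthogonal to **1**. For a = 1, …, d in turn, perform the steps

$$x\leftarrow x-hF_a(x)\,s_j,\qquad j=1,\dots,d+1, \tag{8}$$

where F_a is the a-th component of F. This scheme has k = d² + d steps, each using one scalar function value.

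The a-th group consists of the operators sⱼe_aᵀ and has sum zero. It contributes PJᵀe_ae_aᵀ to Φ(J), where P = Σ_{i≤j} sᵢsⱼᵀ. Hence Φ(J) = PJᵀ and P + Pᵀ = I. So (b1)–(b3) hold with Q = I, and (a2) holds for every F with p = 1/2.

## 3. Semi-Local Convergence

We begin with two estimates for a single cycle. Fix ω ≥ Σ‖Bᵢ‖. Whenever (a2) is assumed, we also take ω² ≥ ‖P‖. Let x⁽⁰⁾ = x, x⁽¹⁾, …, x⁽ᵏ⁾ = x⁺ be the points of one cycle, and put y = F(x) and J = F′(x).

**Lemma 1.** *Suppose that ΣBᵢ = 0 and hωΛ ≤ 1/2. Suppose also that ‖F′‖ ≤ Λ and F′ is K-Lipschitz on Ū(x, 2hω‖y‖). Then the cycle stays in this ball, and*

$$\|x^+-x\|\le2h^2\omega^2\Lambda\|y\|, \tag{9}$$

$$\|x^+-x+h^2\Phi(J)y\|\le2h^3\omega^3(\Lambda^2+K\|y\|)\|y\|. \tag{10}$$

**Proof.** Put δᵢ = x⁽ⁱ⁾ − x and Sᵢ = B₁ + ⋯ + Bᵢ. If ‖F(x⁽ʲ⁾)‖ ≤ 2‖y‖ for all j < i, then

$$\|\delta_i\|\le2h\omega\|y\|,\qquad \|F(x^{(i)})-y\|\le2h\omega\Lambda\|y\|\le\|y\|.$$

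By induction, these bounds hold for every i. It follows that

$$\|\delta_i+hS_iy\|=h\Big\|\sum_{j\le i}B_j\big(F(x^{(j-1)})-y\big)\Big\|\le2h^2\omega^2\Lambda\|y\|. \tag{11}$$

For i = k this is (9), because S_k = 0.

Taylor's formula gives ‖F(x⁽ⁱ⁾) − y − Jδᵢ‖ ≤ 2Kh²ω²‖y‖². Together with (11), this yields

$$\|F(x^{(i)})-y+hJS_iy\|\le2h^2\omega^2(\Lambda^2+K\|y\|)\|y\|.$$

Now δ_k = −hΣ Bᵢ(F(x⁽ⁱ⁻¹⁾) − y), and Σ BᵢJS_{i−1} = S_kJS_k − Φ(J) = −Φ(J). Estimate (10) follows. □

**Lemma 2.** *Suppose that (a1) and (a2) hold, that Ū(x, β‖y‖) ⊂ D, and that*

$$0<h\le\frac{p}{8\omega^3\beta\Gamma},\qquad \Gamma=\Lambda^2+K\|y\|. \tag{12}$$

*Then*

$$\|F(x^+)\|^2\le\Big(1-\frac{ph^2}{\beta^2}\Big)\|y\|^2,\qquad \|x^+-x\|\le\frac{4\|P\|\beta}{p}\big(\|y\|-\|F(x^+)\|\big). \tag{13}$$

**Proof.** We may assume y ≠ 0. Since p ≤ ‖P‖ ≤ ω² and βΛ ≥ 1, condition (12) gives

$$h\omega\Lambda\le\tfrac18,\qquad 2h\omega\le\beta,\qquad 4\Gamma\omega^4h^2\le\tfrac p{16}.$$

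In particular, Lemma 1 applies.

Put g = J\*y and δ = x⁺ − x. Then ‖y‖ ≤ β‖g‖. By (10) and (12), we have ‖δ + h²Pg‖ ≤ ph²‖g‖/4. Consequently,

$$\langle g,\delta\rangle\le-\tfrac34ph^2\|g\|^2,\qquad \|\delta\|\le2\|P\|h^2\|g\|.$$

Expanding the square, we obtain

$$\begin{aligned}\|F(x^+)\|^2&=\|y\|^2+2\langle y,F(x^+)-y\rangle+\|F(x^+)-y\|^2\\&\le\|y\|^2+2\langle g,\delta\rangle+\Gamma\|\delta\|^2\\&\le\|y\|^2-ph^2\|g\|^2.\end{aligned}$$

This proves the first estimate in (13). The second follows from

$$\|y\|-\|F(x^+)\|\ge\frac{ph^2\|g\|^2}{2\|y\|}\ge\frac{ph^2\|g\|}{2\beta}\ge\frac{p\|\delta\|}{4\|P\|\beta}.\qquad\square$$

The passage from (13) to convergence follows Polyak's argument for the gradient method [13].

**Theorem 1.** *Suppose that Condition (A) holds and that*

$$0<h\le\frac{p}{8\omega^3\beta(\Lambda^2+K\eta)}.$$

*Then all points generated by method (3) lie in Ū(x₀, r), and {xₙ} converges to a solution x\* of (1). Moreover,*

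$$\|x_n-x^*\|\le\frac{4\|P\|\beta\eta}{p}\Big(1-\frac{ph^2}{\beta^2}\Big)^{n/2}. \tag{14}$$

**Proof.** Put c = 4‖P‖β/p. We show by induction that

$$\|F(x_n)\|\le\eta,\qquad \|x_n-x_0\|\le c\big(\|F(x_0)\|-\|F(x_n)\|\big).$$

These bounds hold for n = 0. If they hold for n, then Ū(xₙ, βη) ⊂ Ū(x₀, r), because cη + βη ≤ r. So Lemma 2 applies at xₙ. The cycle stays in Ū(x₀, r), and (13) gives the bounds for n + 1.

Summing the second estimate in (13) gives ‖x_m − xₙ‖ ≤ c‖F(xₙ)‖ for m ≥ n. The first estimate shows that ‖F(xₙ)‖ decreases geometrically. Thus {xₙ} is a Cauchy sequence, its limit solves (1), and (14) holds. □

**Remark 1.** Theorem 1 contains no smallness condition of Kantorovich type on Kβ²η. In exchange, it assumes that F′ is uniformly invertible throughout D.

The dependence of h on the equation can also be removed.

**Corollary 1.** *Let a scheme satisfy (b1)–(b3). In the n-th cycle use the damping hₙ = ((n+2) ln(n+2))^{−1/2}. Then {xₙ} converges to the zero of F for every F ∈ 𝓗 and every x₀ ∈ ℝᵈ.*

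**Proof.** By (7) we may assume Q = I, so that (a2) holds. For all large n, Lemma 1 applies, and (9) gives

$$\|F(x_{n+1})\|\le(1+2h_n^2\omega^2\Lambda^2)\|F(x_n)\|.$$

Since Σ_{m≤n} h_m² = ln ln n + O(1), the residuals grow at most like a power of ln n. Hence hₙ(Λ² + K‖F(xₙ)‖) → 0, and (12) holds for all large n. Finally, (13) and Σhₙ² = ∞ give F(xₙ) → 0, so xₙ → x\*. □

**Remark 2.** For a known sparsity pattern, k need not grow with the dimension. Suppose that each equation involves at most q unknowns and each unknown occurs in at most q equations. Greedy coloring divides the equations into at most q² − q + 1 classes, so that two equations in one class share no unknown.

For each class and each l ≤ q, put G = Σ_a e_{j(a,l)}e_aᵀ. Here a runs over the class, and j(a, l) is the l-th unknown of equation a, if there is one. Then ‖G‖ ≤ 1 and

$$GJG=\sum_aJ_{a,j(a,l)}\,e_{j(a,l)}e_a^\top$$

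for each J with the given pattern. The pairs (G, −G), taken one after another, therefore satisfy (a2) with P = I and k ≤ 2q(q² − q + 1). The same construction works in ℓ².

## 4. Necessary and Sufficient Conditions

From here on, 𝒳 = 𝒴 = ℝᵈ. At a solution with F′(x\*) = J, the derivative of one cycle is

$$\Pi(hJ)=(I-hB_kJ)\cdots(I-hB_1J).$$

Under (b1),

$$\Pi(hJ)=I-h^2\Phi(J)J+O(h^3). \tag{15}$$

The next lemma shows that convergence forces the scheme to transpose the derivative, even though the derivative is never computed. The four cases in its proof are familiar from the theory of linear maps preserving rank one [14].

**Lemma 3.** *Suppose that, for each J in a dense set of invertible matrices, there are arbitrarily small h > 0 with ρ(Π(hJ)) < 1. Then (b1) and (b2) hold.*

**Proof.** *Step 1: first consequences of convergence.* If ρ(Π) < 1, then all eigenvalues of I − Π have positive real part. As h → 0, the matrix h⁻¹(I − Π(hJ)) tends to (ΣBᵢ)J. So tr((ΣBᵢ)J) ≥ 0 on a dense set, and hence for all J. This gives (b1).

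By (15) and the continuity of eigenvalues,

$$\operatorname{Re}\lambda\ge0\quad\text{for every eigenvalue }\lambda\text{ of }\Phi(J)J\text{ and every real }J. \tag{16}$$

For u, v ∈ ℝᵈ, define

$$\tau(u,v)=v^\top\Phi(uv^\top)u=\sum_{i\le j}(v^\top B_iu)(v^\top B_ju)=\tfrac12\sum_i(v^\top B_iu)^2,$$

where the last equality uses (b1). If the Bᵢ had a common nonzero null vector, on the left or on the right, then Π(hJ) would have the eigenvalue 1 for every invertible J. Therefore,

$$\tau(u,\cdot)\not\equiv0\ \text{ for }u\ne0,\qquad \tau(\cdot,v)\not\equiv0\ \text{ for }v\ne0. \tag{17}$$

*Step 2: matrices of rank one.* Take any u′, v′ ∈ ℝᵈ and t ∈ ℝ. Put

$$J_t=uv^\top+tu'v'^\top=[u,\,tu']\,[v,\,v']^\top.$$

The nonzero eigenvalues of Φ(J_t)J_t are those of the real 2 × 2 matrix [v, v′]ᵀΦ(J_t)[u, tu′]. By (16), this matrix has nonnegative determinant. That is,

$$t\,\det\big([v,v']^\top\Phi(J_t)[u,u']\big)\ge0.$$

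Letting t tend to zero from both sides gives det([v, v′]ᵀΦ(uvᵀ)[u, u′]) = 0. Since u′ and v′ are arbitrary,

$$\tau(u,v)\,\Phi(uv^\top)=\big(\Phi(uv^\top)u\big)\big(v^\top\Phi(uv^\top)\big).$$

The polynomial τ is not zero. So Φ(uvᵀ) has rank one over the field of rational functions of (u, v).

Write Φ(uvᵀ) = fgᵀ, where f is a polynomial vector whose entries have no common factor. By unique factorization, g is a polynomial vector as well. Each nonzero product f_ag_b is homogeneous of degree one in u and of degree one in v. Factors of such a polynomial are again homogeneous in u and in v. Hence the nonzero entries of f share one of the bidegrees (0,0), (1,1), (1,0), (0,1), and g has the complementary bidegree.

*Step 3: the four cases.* If f is constant, choose v ≠ 0 orthogonal to f. Then τ(·, v) ≡ 0, contrary to (17). If g is constant, a vector u ≠ 0 orthogonal to g gives the same contradiction.

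If f has bidegree (1,0), then Φ(uvᵀ) = PuvᵀQ for nonzero matrices P and Q. By linearity, Φ(J) = PJQ for all J, and M = vec P (vec Q)ᵀ. By (6), the product of the linear forms defined by vec P and vec Q is nonnegative. Hence Q = cP with c > 0.

Then τ = c(vᵀPu)², so P is invertible by (17). Choose J such that PJ has the eigenvalue i. The matrix Φ(J)J = c(PJ)² then has the eigenvalue −c, contrary to (16).

Thus f has bidegree (0,1), and Φ(uvᵀ) = PvuᵀQ. By linearity, Φ(J) = PJᵀQ. Moreover,

$$\tau(u,v)=(v^\top Pv)(u^\top Qu)\ge0.$$

By (17), neither factor vanishes at a nonzero vector. After changing the signs of both P and Q if necessary, both quadratic forms are positive definite. This is (b2). □

For the converse we use the standard argument that locates the spectrum of a product by numerical ranges [15].

**Lemma 4.** *Suppose that (b1) and (b2) hold. Then W has rank d². For every invertible J, all eigenvalues of Φ(J)J have positive real part.*

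**Proof.** The matrix M = P ⊗ Q is invertible. So W has rank d² by (5), and M + Mᵀ is positive definite by (6).

Let PJᵀQJx = λx with 0 ≠ x ∈ ℂᵈ. Put z = P⁻¹x and y = Jx. Multiplying JᵀQy = λz on the left by the conjugate transpose of x gives $y^*Qy=\lambda\,\overline{z^*Pz}$. Therefore,

$$\lambda\,|z^*Pz|^2=(z^*Pz)(y^*Qy)=(z\otimes y)^*M(z\otimes y).$$

The right-hand side has positive real part. □

Next we show that any asymmetry of Q allows the iterates to be trapped away from the solution.

**Lemma 5.** *Suppose that (b1) and (b2) hold with Q ≠ Qᵀ. Then there exist F ∈ 𝓗 and a compact set with nonempty interior, not containing the zero of F, that one cycle of (3) maps into itself for all sufficiently small h.*

**Proof.** Using (7), we make the symmetric parts of P and Q equal to I and bring their skew parts to real canonical form. Write x = (z, w) ∈ ℂ × ℝ^{d−2}, where w is absent if d = 2. We may then assume

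$$P(z,w)=((1+\mathrm i\alpha)z,\;P_2w),\qquad Q(z,w)=((1+\mathrm i\gamma)z,\;Q_2w),$$

with α, γ real and γ ≠ 0.

Choose a smooth real function ϑ, with compact support in (0, ∞), such that

$$1-\alpha\gamma+\gamma t\vartheta'(t)=\frac{t-1}{t}\qquad\text{for }\tfrac12\le t\le\tfrac32. \tag{18}$$

Define

$$F(z,w)=\big(e^{\mathrm i\vartheta(|z|)}z,\;w\big).$$

This map is smooth, its first and second derivatives are bounded, and det F′ = 1. Hence F ∈ 𝓗, and its only zero is the origin.

Let z = te^{iφ} and σ = tϑ′(t). For real a and b, the derivative of the first component of F sends

$$e^{\mathrm i\varphi}(a+\mathrm ib)\quad\text{to}\quad e^{\mathrm i(\varphi+\vartheta)}\big(a+\mathrm i(b+\sigma a)\big).$$

Its transpose sends e^{i(φ+ϑ)}(a + ib) to e^{iφ}(a + σb + ib). The vector field f = −PF′ᵀQF is therefore

$$f(z,w)=\big(-(1+\mathrm i\alpha)(1+\sigma\gamma+\mathrm i\gamma)z,\;-P_2Q_2w\big).$$

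The derivative of |z| along f is −t(1 − αγ + γσ). By (18), it equals −(t − 1) for 1/2 ≤ t ≤ 3/2.

By Lemma 4 with J = I, the eigenvalues of P₂Q₂ have positive real part. Lyapunov's theorem gives a symmetric positive definite H with HP₂Q₂ + (P₂Q₂)ᵀH = I. Put

$$V(z,w)=(|z|-1)^2+w^\top Hw.$$

On the compact set {V ≤ 1/4}, the function V is smooth and

$$\langle\nabla V,f\rangle=-2(|z|-1)^2-\|w\|^2\le-cV$$

for some c > 0.

By Lemma 1, x⁺ = x + h²f(x) + O(h³) uniformly on this set. So there is a constant C such that, for small h and V(x) ≤ 1/9,

$$V(x^+)\le(1-ch^2)V(x)+Ch^3\le\tfrac19.$$

The set {V ≤ 1/9} has the required properties, since V(0) = 1. □

**Theorem 2.** *A scheme in ℝᵈ, d ≥ 2, is locally universal if and only if it satisfies (b1) and (b2). It is globally universal if and only if it satisfies (b1), (b2) and (b3).*

**Proof.** Apply either kind of universality to F(x) = Jx with J invertible. It gives ρ(Π(hJ)) < 1 for all small h. In the global case, this follows by starting from each of the d basis vectors. Lemma 3 then gives (b1) and (b2). In the global case, Lemma 5 gives (b3).

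Conversely, assume (b1) and (b2). By (15),

$$\rho(\Pi(hJ))=1-h^2\min\operatorname{Re}\lambda+o(h^2), \tag{19}$$

where λ runs over the eigenvalues of Φ(J)J. By Lemma 4, this is less than 1 for invertible J and small h. Ostrowski's theorem [12] states that a fixed point attracts all nearby points if the derivative there has spectral radius less than 1. So the scheme is locally universal.

If (b3) also holds, we may assume Q = I by (7). Theorem 1 with D = ℝᵈ then gives global universality. □

## 5. The Optimal Number of Steps

It remains to decide for which k the equations W**1** = 0 and WTWᵀ = P ⊗ Q have a solution. Let E be a k × (k−1) matrix whose columns form an orthonormal basis of **1**^⊥. Put T₀ = EᵀTE.

**Lemma 6.** *The matrix T₀ is normal and satisfies T₀ + T₀ᵀ = I. Its eigenvalues are*

$$\frac12\Big(1+\mathrm i\cot\frac{\pi m}{k}\Big)=\frac{e^{\mathrm i\theta_m}}{2\sin(\pi m/k)},\qquad \theta_m=\frac\pi k\Big(\frac k2-m\Big),\quad m=1,\dots,k-1. \tag{20}$$

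**Proof.** The identity T₀ + T₀ᵀ = I follows from T + Tᵀ = I + **11**ᵀ, and it implies normality.

Let ζ = e^{2πim/k} and v = (ζ, ζ², …, ζᵏ)ᵀ. Then v is orthogonal to **1**. Summing a geometric progression gives Tv = (v − ζ**1**)/(1 − ζ). So Eᵀv is an eigenvector of T₀ with eigenvalue 1/(1 − ζ), which is the number in (20). These k − 1 numbers are distinct. □

The angles θ_m are equally spaced, which gives the shortest local scheme. They are also distinct, which forces a global scheme to be longer.

**Theorem 3.** *Let d ≥ 2.*

*(i) A locally universal scheme with k steps exists in ℝᵈ if and only if k ≥ d² + 1.*

*(ii) A globally universal scheme with k steps exists in ℝᵈ if and only if k ≥ d² + d.*

**Proof.** Zero operators may be appended to any scheme. So existence needs to be shown only for the two least values of k.

*Necessity in (i).* By Theorem 2 and Lemma 4, W has rank d². Since W**1** = 0, we get k − 1 ≥ d².

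*Existence in (i).* Let k = d² + 1 and

$$\mathcal S=\Big\{-\tfrac{d-1}2,\;-\tfrac{d-3}2,\;\dots,\;\tfrac{d-1}2\Big\}.$$

This set is symmetric about zero. So there is a real orthogonal matrix Q with the eigenvalues e^{iπs/k}, s ∈ 𝒮. Put P = Qᵈ. The eigenvalues of P and Q have arguments in (−π/2, π/2), so both symmetric parts are positive definite.

As s and s′ run over 𝒮, the number ds + s′ takes each value k/2 − m, m = 1, …, k − 1, exactly once. Hence the orthogonal matrix P ⊗ Q has exactly the eigenvalues e^{iθ_m}.

By Lemma 6, the symmetric positive definite matrix N = (T₀ᵀT₀)^{1/4} commutes with T₀, and N⁻¹T₀N⁻¹ is real orthogonal with the same eigenvalues e^{iθ_m}. Real orthogonal matrices with the same eigenvalues are orthogonally similar. So there is a real orthogonal R with

$$P\otimes Q=RN^{-1}T_0N^{-1}R^\top.$$

Put W = RN⁻¹Eᵀ. Then W**1** = 0 and WTWᵀ = P ⊗ Q. The columns of W define a scheme that satisfies (b1) and (b2), and Theorem 2 applies.

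*Existence in (ii).* The simplex scheme (8) has d² + d steps and satisfies (b1)–(b3).

*Necessity in (ii).* By Theorem 2, M = P ⊗ Q with Q symmetric. Put

$$G=WW^\top=(P+P^\top)\otimes Q,\qquad Z=G^{-1/2}WE,\qquad H=\mathrm i(T_0^\top-T_0).$$

Since W = WEEᵀ, the d² rows of Z are orthonormal. By Lemma 6, the Hermitian matrix H has k − 1 distinct eigenvalues λ₁ < ⋯ < λ_{k−1}. For real t,

$$ZHZ^\top-tI=G^{-1/2}\Big(\big[\mathrm i(P^\top-P)-t(P+P^\top)\big]\otimes Q\Big)G^{-1/2}. \tag{21}$$

The matrix i(Pᵀ − P) is Hermitian and P + Pᵀ is positive definite. So the matrix in square brackets is singular for some real t. By (21), this t is an eigenvalue of ZHZᵀ of multiplicity at least d.

Let μ₁ ≤ ⋯ ≤ μ_{d²} be the eigenvalues of ZHZᵀ, and put c = k − 1 − d². The interlacing theorem for compressions of Hermitian matrices [16] states that λⱼ ≤ μⱼ ≤ λ_{j+c}. Choose j with μⱼ = μ_{j+d−1}. Then

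$$\lambda_{j+d-1}\le\mu_{j+d-1}=\mu_j\le\lambda_{j+c}.$$

Since the λ's are distinct, d − 1 ≤ c. That is, k ≥ d² + d. □

**Example 2.** Identify ℝ² with ℂ, and let ζ = e^{2πi/5}. Define five invertible real-linear operators by

$$B_jz=\sqrt{\sin(\pi/5)}\;\zeta^{j}z+\sqrt{\sin(2\pi/5)}\;\zeta^{2j}\bar z,\qquad j=1,\dots,5.$$

Their sum is zero. For m and l not divisible by 5, the sum Σ_{i≤j} ζ^{mi+lj} equals 5/(1 − ζˡ) if 5 divides m + l, and it vanishes otherwise. For Jz = az + b z̄, this gives

$$\Phi(J)z=\tfrac52\big(e^{-\pi\mathrm i/10}\bar az+e^{-3\pi\mathrm i/10}b\bar z\big)=\tfrac52\,e^{-\pi\mathrm i/5}J^\top\big(e^{\pi\mathrm i/10}z\big).$$

So, for small h, these five steps converge locally at every regular solution of every planar system. No four steps have this property. Global universality requires six.

**Remark 3.** The pairs (E_{ab}, −E_{ab}) form a scheme with 2d² steps and Φ(J) = Jᵀ. To leading order, its cycle is a gradient step for ‖F‖²/2. No shorter scheme with (b1) has Φ(J) = Jᵀ. Indeed, t = 0 then has multiplicity d² in (21), and the interlacing argument gives k ≥ 2d². The schemes of Theorem 3 are shorter because P is not symmetric.

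Finally, we compare the rates of different schemes. In view of (19), the worst-case rate coefficient for small damping is

$$\nu=\inf\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }\Phi(J)J,\ \|J^{-1}\|\le1\}.$$

Rescaling the operators rescales ν quadratically. We therefore measure ν against Σ‖Bᵢ‖_F², where ‖·‖_F is the Frobenius norm.

**Theorem 4.** *Every locally universal scheme in ℝᵈ, of any length, satisfies*

$$\nu\le\frac1{2d^2}\sum_{i=1}^k\|B_i\|_F^2.$$

*The simplex scheme (8) attains equality.*

**Proof.** Let J be uniformly distributed on the orthogonal group. The mean of JᵀQJ is (tr Q/d)I. By (6), the mean of tr(Φ(J)J) is therefore

$$\frac{\operatorname{tr}P\,\operatorname{tr}Q}{d}=\frac{\operatorname{tr}M}{d}=\frac1{2d}\sum_i\|B_i\|_F^2.$$

For some orthogonal J, the trace is at most this mean. One of the d eigenvalues of Φ(J)J then gives the stated bound.

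For the simplex scheme, Σ‖Bᵢ‖_F² = d². The matrix PJᵀJ is similar to JPJᵀ, whose symmetric part is JJᵀ/2. If ‖J⁻¹‖ ≤ 1, its eigenvalues thus have real part at least 1/2. So ν ≥ 1/2, and equality holds. □

## 6. Conclusions

The operators of a k-step method can be chosen with no knowledge of the derivative, provided that they vary within the cycle and the steps are sufficiently damped. For method (3) in ℝᵈ, d ≥ 2, we have shown the following:

1. The locally and globally universal schemes are described completely by Condition (B).
2. Local universality takes exactly d² + 1 steps. Global universality on the class 𝓗 takes exactly d − 1 more.
3. The simplex scheme is a shortest globally universal scheme. It also has the best rate coefficient for small damping, relative to the total squared size of its operators.
4. With the damping of Corollary 1, one sequence of matrices solves every equation in 𝓗 from every starting point.

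These results concern the information needed for convergence, and the methods are slow. The rate is linear for fixed h, and Corollary 1 does not give a linear rate. Theorem 4 concerns only the leading term as h → 0. We have not determined the best rate for steps of finite size.

The lower bounds apply to operators that are fixed up to a common scalar and act on the latest residual. They do not cover operators redesigned for a known bound on the condition number, steps that combine several earlier residuals, or rules that are nonlinear in F.
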